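# How Large Can a k-star Be for the Network Jackknife?

Claude

*Autonomous unpublished manuscript*

## 1 Threshold for the Expected Jackknife Estimate on k-star Counts

**Theorem 1.1.** *Let $G_n$ have i.i.d. latent positions $\xi_1,\dots,\xi_n$ and, given these, independent edges $A_{ij}$ with probabilities $\rho w(\xi_i,\xi_j)$. The graphon $w$ is fixed and bounded, and $\rho=\rho_n$ satisfies $\sup_n\rho\|w\|_\infty<1$ and $\lambda=n\rho\to\infty$. Scale $w$ so that $g(x)=Ew(x,\xi)$ has supremum $1$. Assume that, for some $\gamma\ge0$, some $c_0,C_0,\eta>0$ and some function $h$,*

$$P(1-g(\xi)\le u)\sim c_0u^\gamma\ \ (u\downarrow0),\qquad \sup_y|w(x,y)-h(y)|\le C_0(1-g(x))^\eta,\qquad \sigma^2:=\mathrm{Var}\,h(\xi)>0. \tag{1}$$

*Let $S$ be the number of $k$-stars and $Z=S/\big(\binom n{k+1}\rho^k\big)$. Let $Z_i$ be the same statistic, with the same $\rho$, on the graph without node $i$, and let $\bar Z$ be the mean of the $Z_i$. Put*

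$$R_n=\frac{E\sum_i(Z_i-\bar Z)^2}{\mathrm{Var}\,Z_1},\qquad \tau=\frac{k^2}{\lambda},\qquad c_1=c_0\Gamma(1+\gamma).$$

*Suppose $k\to\infty$ and $k^2=o(n)$. If $k\ge\lambda^{3/5}$, then $R_n\to\infty$. If $k\le\lambda^{3/5}$, then*

$$R_n\sim1+\frac{\tau e^\tau}{e^\tau+2^\gamma c_1\sigma^2k^{2-\gamma}}. \tag{2}$$

*Consequently, $R_n\to1$ if and only if*

$$\begin{cases}\tau-(1-\frac\gamma2)\log\lambda+\frac\gamma2\log\log\lambda\to-\infty,&\text{when }\gamma<2,\\ \tau\to0,&\text{when }\gamma\ge2.\end{cases} \tag{3}$$

Theorem 2.1 in the note of Lin states that the expected jackknife estimate matches the variance for $k$-stars with $k^2\ll n$. We ask how fast $k$ can actually grow. Theorem 1.1 shows that the stated range is too wide in sparse graphs: for instance, $R_n\to\infty$ when $\lambda=n^{1/2}$ and $k\sim n^{1/3}$. For $\gamma<2$ and polynomially growing degrees, Section 2 finds the threshold for the estimate computed from one graph, which can be strictly larger than (3). Section 3 finds its random limit beyond that threshold in dense graphs.

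For fixed motifs, asymptotic normality is due to Bickel, Chen and Levina (2011), and Chatterjee et al. (2025) extend it to the whole sparse range. Lin, Lunde and Sarkar (2020) prove $R_n\ge1$ for general statistics, and consistency for fixed cycles and acyclic motifs. The jackknife is biased because it overweights higher-order components of the variance. This mechanism goes back to Efron and Stein (1981), and Le Minh (2026) treats it for fixed kernels on exchangeable arrays.

Condition (1) says that the nodes of nearly maximal expected degree share a nonconstant connection profile $h$. It excludes constant graphons, and it holds in the following cases.

- A block model with a unique block of largest expected degree, whose row is nonconstant, has $\gamma=0$.
- The graphon $2xy$ on $[0,1]$ has $\gamma=1$.
- A smooth kernel on $[0,1]^\ell$ has $\gamma=\ell/2$ if $g$ has a unique maximum which is interior, is nondegenerate and has a nonconstant row. So (3) changes form at latent dimension four.

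**Proof 1.1.**

Throughout, $c$ and $C$ are positive constants that may change, and we pass to subsequences freely when proving limits. Write $d_j$ for the degree of $j$ and $f(d)=\binom dk$, so that $S=\sum_jf(d_j)$. Put $m_k=Eg(\xi)^k$. The Abelian theorem for Laplace transforms gives

$$m_k\sim c_1k^{-\gamma},\qquad Ee^{-\omega(1-g(\xi))}\sim c_1\omega^{-\gamma}\quad(\omega\to\infty). \tag{4}$$

The law of $\xi$ tilted by $g^{k-1}$ concentrates where $g$ is near $1$. By (1), the function $h_k(y)=E[w(\xi,y)g(\xi)^{k-1}]/m_k$ therefore converges uniformly to $h$. Also $Eh_k=Eh=1$ and $0\le h\le\|w\|_\infty$.

Let $\mu=ES=n\binom{n-1}k\rho^km_k$, and let $D_i$ count the stars containing $i$. Since $\sum_iD_i=(k+1)S$ and the $D_i$ have equal means,

$$E\sum_i(D_i-\bar D)^2=\sum_i\mathrm{Var}\,D_i-\frac{(k+1)^2}n\mathrm{Var}\,S. \tag{5}$$

Draw two stars of the complete graph independently and uniformly. Then $\mathrm{Var}\,S/\mu^2$ is the average covariance of their indicators, divided by $(\rho^km_k)^2$. The quantity $\sum_i\mathrm{Var}\,D_i/\mu^2$ is the same average, with each pair weighted by its number of common nodes.

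*Different roots.* Let $r$ be the number of common leaves. Let $e\in\{0,1,2\}$ count the roots that are leaves of the other star. The pair has $r+e$ common nodes, and type $(e,r)$ has probability at most $C(k/n)^e(2k^2/n)^r/r!$.

Integrate out the unshared leaves, bound the remaining factors by $\|w\|_\infty$, and use $m_{j+1}\ge m_jm_1$. This bounds the absolute normalized covariance by $C^{r+1}$ when $e\le1$, and by $C^{r+1}/\rho$ when $e=2$. Hence, with or without weights, the types with $e=1$, with $e=2$, and with $e=0,\ r\ge2$ contribute

$$O(k/n)+O(k^2/(n\lambda))+O(k^4/n^2)=o(k^2/n).$$

Type $(0,0)$ contributes zero. Type $(0,1)$ has probability $\sim k^2/n$ and normalized covariance $\mathrm{Var}\,h_k(\xi)\to\sigma^2$.

*Equal roots.* This case has probability $1/n$. Given it, there are $r$ common leaves with probability

$$\frac{\binom kr\binom{n-1-k}{k-r}}{\binom{n-1}k}=\frac{(k)_r^2}{r!\,n^r}\big(1+O(k^2/n)\big),$$

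uniformly in $r$, where $(k)_r$ is the falling factorial. The pair then has $r+1$ common nodes, and both stars are present with probability $\rho^{2k-r}m_{2k-r}$. Define

$$B_r=\frac{(k)_r^2\,m_{2k-r}}{r!\,\lambda^rm_k^2},\qquad B=\sum_{r=0}^kB_r.$$

Adding the two cases gives

$$\frac{n\mathrm{Var}\,S}{\mu^2}\sim\sigma^2k^2+B,\qquad \frac{n\sum_i\mathrm{Var}\,D_i}{\mu^2}\sim\sigma^2k^2+\sum_r(1+r)B_r,\qquad \frac{nE\sum_jf(d_j)^2}{\mu^2}\sim B. \tag{6}$$

Deleting one node changes $\mu$ and every $B_r$ by a factor $1+O(k/n)$. Thus (5) and (6) yield

$$R_n\sim1+\frac{\sum_rrB_r}{\sigma^2k^2+B}.$$

Write $B_r=(m_{2k}/m_k^2)\,\omega_r\tau^r/r!$, with $\omega_r=0$ for $r>k$. By (4), the $\omega_r$ are uniformly bounded and tend to $1$ uniformly for $r\le k^{2/5}$.

If $k\le\lambda^{3/5}$, then $\tau\le k^{1/3}$, so a Poisson$(\tau)$ variable is $O_P(k^{1/3})$. Hence

$$B\sim\frac{k^\gamma e^\tau}{2^\gamma c_1},\qquad \sum_rrB_r\sim\tau B, \tag{7}$$

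which proves (2). If $k\ge\lambda^{3/5}$, then $\tau\ge k^{1/3}$. In this case $B_7/k^2\to\infty$ and $B_{r+1}/B_r\to\infty$ for each fixed $r$, so $R_n\to\infty$.

Finally, the fraction in (2) has order $\min(\tau,\tau e^\tau k^{\gamma-2})$. For $\gamma\ge2$ this is $\tau$. For $\gamma<2$ the second entry tends to zero whenever $\tau$ is bounded. The minimum therefore vanishes exactly when $\tau e^\tau k^{\gamma-2}=e^\tau\tau^{\gamma/2}\lambda^{\gamma/2-1}\to0$, which is equivalent to (3). ∎

## 2 Threshold for Consistency of the Jackknife Estimate on k-star Counts

**Theorem 2.1.** *In the model of Theorem 1.1, assume (1) with $\gamma<2$, and let $\rho=n^{-a+o(1)}$ with $0\le a<1$. Let $k\to\infty$ with $k=o(\lambda)$; the condition $k^2=o(n)$ is no longer imposed. Define*

$$\hat V=\frac{\sum_i(Z_i-\bar Z)^2}{Z^2},\qquad T_n=\frac{\log Z-\mathrm{med}(\log Z)}{\sqrt{\hat V}},$$

*where med denotes a median. Put $\kappa=1-\rho Eh(\xi)^2$, $t=\kappa k^2/\lambda$, $b=1-\gamma(1-a)/2$, and*

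$$\theta_*=\begin{cases}b-a,&b\le2a,\\ (\sqrt{2b}-\sqrt a)^2,&b\ge2a.\end{cases} \tag{8}$$

*(i) If $\limsup t/\log n<\theta_*$, then $n\hat V/(\sigma^2k^2)\to1$ in probability and $T_n\Rightarrow N(0,1)$.*

*(ii) If $\liminf t/\log n>\theta_*$ and $\rho\to0$, then $n\hat V/k^2\to\infty$ in probability and*

$$T_n=O_P\big((\log n)^{-1/2}+\rho^{1/2}\big).$$

Here $\sqrt{\hat V}$ is the jackknife standard error of $\log Z$ given by the delta method. Normal intervals for the median have asymptotically exact coverage in (i), and coverage tending to one in (ii). The theorem makes no claim when $t/\log n\to\theta_*$.

For $a>0$, the threshold (3) lies at $t/\log n=b-a$. When $b>2a$, the value $\theta_*$ exceeds this by $(\sqrt b-\sqrt{2a})^2$. For a block model with $\rho=n^{-1/8}$, the two thresholds are $7/8$ and $9/8$. Between them $R_n\to\infty$, and by (6) the projection of $S$ onto single latent positions carries a vanishing share of its variance. The jackknife interval is nevertheless exact. This differs from the theory of Juergens (2025) for U-statistics of growing order, which assumes that the linear projection dominates.

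The proof compares $S$ with the partition function of the random energy model of Derrida (1981). Narang, Perkins and Wee (2026) make this comparison for the likelihood ratio of a planted star in a homogeneous random graph. For independent energies, the fluctuation regimes are due to Bovier, Kurkova and Löwe (2002) and Ben Arous, Bogachev and Molchanov (2005). Here the latent positions add a common random shift to the energies, and (8) is where the jackknife stops measuring that shift.

**Proof 2.1.**

Write $L=\log n$, $u_j=1-g(\xi_j)$ and

$$\Lambda=\rho\sum_ih(\xi_i),\qquad U=\frac k\lambda(\Lambda-\lambda).$$

The central limit theorem gives $\sqrt nU/(\sigma k)\Rightarrow N(0,1)$. Note that $c\le\kappa\le1$, that $b>a$, and that $k^2/n=\tau\rho$. A subscript $\xi$ means conditioning on all latent positions. Let $\Delta=\max_jd_j$ and $\bar A_{ij}=\rho w(\xi_i,\xi_j)$.

With probability tending to one (w.h.p.),

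$$\max_j|d_j-\lambda(1-u_j)|\le C\sqrt{\lambda L},\qquad \|A-\bar A\|\le C\sqrt\lambda. \tag{9}$$

The first bound is Bernstein's inequality. The second is Theorem 5.2 of Lei and Rinaldo (2015), applied given $\xi$: for independent edges with probabilities at most $d/n$, where $d\ge c\log n$, the centered adjacency matrix has operator norm at most $C\sqrt d$ with probability at least $1-1/n$. In particular, $S>0$ w.h.p.

*Step 1. The jackknife in terms of the root weights.* Put

$$p_j=f(d_j)/S,\qquad q_j=p_j/d_j,\qquad Q=\sum_jp_j^2,$$

with $q_j=0$ if $p_j=0$. Thus $Q$ is the chance that two randomly chosen stars of $G_n$ have the same root. Separating the stars rooted at $i$ from those with leaf $i$, as in Lin's note, gives $D_i/S=p_i+k(Aq)_i$. Therefore

$$\hat V=\Big(\frac n{n-k-1}\Big)^2\Big\|p+kAq-\frac{k+1}n\mathbf 1\Big\|_2^2. \tag{10}$$

Fix $\varepsilon\in(0,1/4)$. By (1) and (9), w.h.p. at least $c_\varepsilon n$ nodes have degree at least $(1-\varepsilon)\lambda$. Every node with $d_j\le(1-2\varepsilon)\lambda$ then has

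$$q_j=\frac{\binom{d_j-1}{k-1}}{kS}\le\frac{C_\varepsilon(1-\varepsilon)^{k-1}}{n\lambda}=o\Big(\frac1{n\lambda}\Big).$$

All other nodes have $|d_j/\lambda-1|\le2\varepsilon$ and $u_j\le3\varepsilon$. Since $Q\ge1/n$, it follows that $\|q\|_2^2\le CQ/\lambda^2$ w.h.p. Letting $\varepsilon\downarrow0$ also gives

$$\|\lambda q-p\|_1=o_P(1),\qquad \sum_jp_ju_j^\eta=o_P(1). \tag{11}$$

By (1), $(\bar Aq)_i=(h(\xi_i)+o_P(1))/n$ uniformly in $i$. By (9), $k\|(A-\bar A)q\|_2\le C\sqrt{\tau Q}$. Since $\|p-\mathbf 1/n\|_2\le\sqrt Q$, we obtain

$$\sqrt{\hat V}=(\sigma+o_P(1))\frac k{\sqrt n}+O_P\big(\sqrt{(1+\tau)Q}\big). \tag{12}$$

For a lower bound, nonnegativity gives $\|p+kAq\|_2^2\ge k^2\sum_jd_jq_j^2\ge k^2Q/\Delta$. The entries of $p+kAq$ sum to $k+1$, so w.h.p.

$$\hat V\ge\tau(Q/2-4\rho). \tag{13}$$

We will also use that, on a fixed graph, *$Q$ is nondecreasing in $k\le\Delta$*. Passing from $k$ to $k+1$ reweights $p_j$ by $(d_j-k)_+$, which is ordered in the same way as $p_j$. The new vector therefore majorizes the old one.

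*Step 2. Sums of functions of degrees.* For any functions $F_j$,

$$\mathrm{Var}_\xi\sum_jF_j(d_j)\le2\sum_j\mathrm{Var}_\xi F_j(d_j). \tag{14}$$

To see this, expand in the orthogonal product basis of the edge variables. A nonempty set of edges appears in $F_j(d_j)$ only if all its edges contain $j$, and this holds for at most two $j$.

Let $X_j=F_j(d_j)\ge0$, let $1\le s\le2$, and put $K^s=\sum_jE_\xi X_j^s$. By (14), $\sum_j\min(X_j,K)$ has conditional variance at most $2K^2$. Also $\sum_jE_\xi(X_j-K)_+\le K$. Hence

$$E_\xi\Big|\sum_j(X_j-E_\xi X_j)\Big|\le4\Big(\sum_jE_\xi X_j^s\Big)^{1/s}. \tag{15}$$

*Step 3. Exponential sums.* Define

$$H=\{j:u_j\le L^2/\sqrt\lambda\},\qquad \zeta_j=\frac{d_j-\Lambda}{\sqrt{\kappa\lambda}},\qquad W(x)=\sum_{j\in H}e^{x\zeta_j}.$$

For a deterministic sequence $c\le x\le C\sqrt L$, put $N(x)=c_1n(x\sqrt{\lambda/\kappa})^{-\gamma}=n^{b+o(1)}$. We claim that there is a deterministic $M(x)$ with

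$$E_\xi W(x)=M(x)\big(1+O_P(n^{-c}\sqrt\rho)\big),\qquad M(x)\sim N(x)e^{x^2/2}. \tag{16}$$

Set $\beta=x/\sqrt{\kappa\lambda}$. Then $\log E_\xi e^{x\zeta_j}=\sum_{i\ne j}\psi(\xi_j,\xi_i)-\beta\rho h(\xi_j)$, where, with $w=w(v,y)$,

$$\psi(v,y)=\log\big(1+\rho w(e^\beta-1)\big)-\beta\rho h(y)=\beta\rho(w-h(y))+\tfrac12\beta^2\rho w(1-\rho w)+O(\rho\beta^3).$$

For $j\in H$, condition (1) bounds each summand by $\beta\rho n^{-c}$ in absolute value. Apply Hoeffding's inequality given $\xi_j$ and take a union bound. W.h.p., uniformly on $H$,

$$\log E_\xi e^{x\zeta_j}=\varphi(\xi_j)+O(n^{-c}\sqrt\rho),$$

where $\varphi(v)=(n-1)E\psi(v,\xi)$ satisfies $\varphi(\xi_j)=-\beta\lambda u_j+x^2/2+o(1)$.

Let $M(x)$ be the mean of $\sum_j1_{\{j\in H\}}e^{\varphi(\xi_j)}$. Its asymptotic value follows from (4), since $e^{-\beta\lambda u_j}\le e^{-cL^2}$ outside $H$. The summands are i.i.d. and at most $2e^{x^2/2}$. The relative variance of the sum is thus $O(1/N(x))$, which is $O(n^{-c}\rho)$ because $b>a$. This proves (16).

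Combine (15) and (16) with $W(2x)^{1/2}\le W(sx)^{1/s}$. For any sequence $s\in[1,2]$,

$$\Big|\frac{W(x)}{E_\xi W(x)}-1\Big|+\frac{W(2x)^{1/2}}{M(x)}=O_P(\delta_s),\qquad \delta_s^2=\exp\Big\{-(s-1)\Big(\frac{2\log N(x)}s-x^2\Big)\Big\}. \tag{17}$$

Now suppose $c\le\tau\le CL$, and regard $f$ as a polynomial. Choose

$$\beta=(\log f)'(\lambda)=\frac k\lambda\big(1+O(k/\lambda)\big),\qquad x=\beta\sqrt{\kappa\lambda},$$

so that $x^2=t+o(1)$. On $H$ we have $|d_j-\lambda|\le2L^2\sqrt\lambda$, and $(\log f)''=O(k/\lambda^2)$ on that interval. Outside $H$, (9) and the concavity of $\log f$ give $f(d_j)\le f(\lambda)e^{-cL^2}$. These terms are negligible, because w.h.p. some node has $u_j\le\lambda^{-1/2}$ and hence $f(d_j)\ge f(\lambda)e^{-CL}$. Taylor expansion now gives

$$S=f(\lambda)e^{\beta(\Lambda-\lambda)}W(x)\big(1+O_P(L^5/\sqrt\lambda)\big),\qquad Q=(1+o_P(1))\frac{W(2x)}{W(x)^2}. \tag{18}$$

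*Step 4. The largest degrees.* Let $\bar\Phi$ be the standard normal tail, and put $N=N(\sqrt{2bL})$. Define $z$ by $N\bar\Phi(z)=1$, so that

$$z\sim\sqrt{2bL},\qquad \log N=z^2/2+\log z+O(1).$$

For $j\in H$ put $y_j=z(\zeta_j-z)$. We first show that

$$\sum_{j\in H}P_\xi(y_j>y)=(1+o_P(1))e^{-y}\quad\text{uniformly for }|y|\le L^{1/4}. \tag{19}$$

Write $v_j=u_j\sqrt{\lambda/\kappa}$ and $z'=z+y/z$. As in Step 3, w.h.p. and uniformly on $H$,

$$E_\xi\zeta_j=-v_j+O(n^{-c}),\qquad \mathrm{Var}_\xi\zeta_j=1+O(n^{-c}).$$

We use Cramér's theorem for bounded summands (Feller, 1943). It states that a sum of independent Bernoulli variables with variance $v\to\infty$ exceeds its mean by $r\sqrt v$ with probability $(1+o(1))\bar\Phi(r)$, uniformly for $0\le r=o(v^{1/6})$. Since $z'+v_j=O(L^2)$, it gives $P_\xi(y_j>y)\sim\bar\Phi(z'+v_j)$ uniformly.

The normal hazard rate at $r>0$ lies between $r$ and $r+1/r$. Hence

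$$\sum_je^{-(z+3)v_j}1_{\{v_j\le1\}}\le\sum_{j\in H}\frac{\bar\Phi(z'+v_j)}{\bar\Phi(z')}\le\sum_je^{-(z-1)v_j}.$$

By (4) and Chebyshev's inequality, both outer sums are $(1+o_P(1))N$. Here the terms omitted on the left have total mean at most $e^{-z/2}nEe^{-zv_1/2}=o(N)$. Since $N\bar\Phi(z')\sim e^{-y}$, (19) follows.

Next let $\chi$ be a nondecreasing step function with finitely many jumps that vanishes near $-\infty$. Put $I_j=e^{-\chi(y_j)}$ for $j\in H$. Given $\xi$, these are decreasing functions of independent edges, and

$$0\le E_\xi\prod_jI_j-\prod_jE_\xi I_j\le\sum_{j<l}\mathrm{Cov}_\xi(I_j,I_l). \tag{20}$$

This is a form of the inequality of Newman (1980). It follows by induction from Harris's inequality, because both $\prod I_j$ and $\sum I_j-\prod I_j$ are nondecreasing in each $I_j\in[0,1]$.

Let $\mathcal D$ be the set of integers $d$ for which $\chi(y_j)$ changes when $d_j$ moves from $d$ to $d+1$. The variables $I_j$ and $I_l$ share only the edge $jl$, which is absent with probability at least $c$. Conditioning on that edge gives

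$$\mathrm{Cov}_\xi(I_j,I_l)\le CP_\xi(d_j\in\mathcal D)P_\xi(d_l\in\mathcal D).$$

If $d_j\in\mathcal D$, then $y_j$ is within $z/\sqrt{\kappa\lambda}=o(1)$ of a jump of $\chi$. By (19), the right side of (20) is therefore $o_P(1)$. Since $\max_jP_\xi(y_j>y)\to0$, (19) also gives

$$\prod_jE_\xi I_j\to\exp\Big\{-\int(1-e^{-\chi(y)})e^{-y}\,dy\Big\}$$

in probability. These Laplace transforms determine the joint laws of the counts above finitely many levels. So the conditional law of the points $(y_j)$ given $\xi$ converges in probability to that of $(-\log\Gamma_m)_{m\ge1}$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit Poisson process. In particular, with $d_*=\lambda+z\sqrt{\kappa\lambda}$,

$$\Delta=d_*+(\Lambda-\lambda)+O_P(\sqrt{\lambda/L}). \tag{21}$$

Suppose $t/L\to\theta\in(2b,\infty)$, and put $\alpha=\sqrt{2b/\theta}$. Then $e^{-xz}W(x)=\sum_je^{sy_j}$ with $s=x/z\to1/\alpha>1$. Split the low points at $-L^{1/4}$. By (19), w.h.p.

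$$E_\xi\sum_je^{sy_j}1_{\{y_j\le-K\}}\le Ce^{-(s-1)K}+e^{-(s-1)L^{1/4}}e^{-z^2}E_\xi W(z).$$

By (16), $e^{-z^2}E_\xi W(z)=O_P(z)$, so the low points are negligible as $n\to\infty$ and then $K\to\infty$. The same holds with $2s$ in place of $s$. Thus (18) gives, conditionally on $\xi$ in the sense above,

$$Q\Rightarrow Q_\alpha:=\frac{\sum_m\Gamma_m^{-2/\alpha}}{\big(\sum_m\Gamma_m^{-1/\alpha}\big)^2}>0. \tag{22}$$

By monotonicity in $k$, we have $1/Q=O_P(1)$ whenever $\liminf t/L>2b$. Also $1\le S/f(\Delta)\le1/Q$. The mean value theorem and (21) then give

$$\log S=\log f(d_*)+(1+o_P(1))U+O_P(\sqrt{\tau/L})\qquad\text{if }\liminf t/L>2b. \tag{23}$$

*Step 5. Part (i).* It suffices to find constants $\ell_n$ such that

$$\log S=\ell_n+U+o_P(k/\sqrt n),\qquad (1+\tau)Q=o_P(k^2/n). \tag{24}$$

The first relation forces $\mathrm{med}(\log S)=\ell_n+o(k/\sqrt n)$, and (12) then proves both claims.

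Suppose first that $\tau\to0$, or that $b\le2a$. In the latter case $a>0$ and $\tau\le(1-\gamma/2-c)\log\lambda$. In either case $k^2=o(n)$, and (7) gives $(1+\tau)B=o(k^2)$. Counting the stars with root $i$ and those with leaf $i$,

$$E[S/\mu\mid\xi_i]-1=\frac1n\Big\{\frac{g(\xi_i)^k}{m_k}-1+k\big(h_k(\xi_i)-1\big)\Big\}.$$

Hence $\mathrm{Cov}(S/\mu,U)\sim\sigma^2k^2/n$. By (6), $\mathrm{Var}(S/\mu-U)=o(k^2/n)$, which gives the first part of (24). The last relation in (6) gives $Q=O_P(B/n)$, and hence the second part.

It remains to treat $\tau\ge c$ and $b>2a$. Elementary maximization shows that

$$\theta_*=\sup_{1<s\le2}\Big(\frac{2b}s-\frac a{s-1}\Big).$$

We can therefore fix $s$ with $\delta_s^2\le n^{-c}\rho$ in (17). Since $b\le1$, we have $a<1/2$, so $L^5/\sqrt\lambda=o(\sqrt\rho)$. Equations (16)–(18) yield

$$\log S=\log\big(f(\lambda)M(x)\big)+(1+o(1))U+o_P(\sqrt\rho),\qquad Q=o_P(\rho).$$

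As $k^2/n=\tau\rho$ and $\tau\ge c$, this is (24).

*Step 6. Part (ii).* We may assume $t/L\to\theta\in(\theta_*,\infty]$. If $\theta>2b$, then $1/Q=O_P(1)$, and (13) gives $\tau/\hat V=O_P(1)$. By (23), $\log S-\mathrm{med}(\log S)=O_P(\sqrt{\tau\rho}+\sqrt{\tau/L})$. Both claims follow.

Now let $\theta_*<\theta\le2b$, which forces $a>0$. We first show that

$$Q\ge n^c\rho\quad\text{w.h.p.} \tag{25}$$

If $b\ge2a$, bound $W(2x)$ below by its largest term, which is $e^{2xz+O_P(1)}$. Since $W(x)=O_P(M(x))$, (18) gives

$$\frac{\log Q}L\ge-(\sqrt{2b}-\sqrt\theta)^2-o_P(1),$$

and the constant on the right exceeds $-a$. If $b<2a$, monotonicity lets us reduce $k$, for the proof of (25), so that $b-a<\theta<b/2$. Apply (17) at $x$ and at $2x$, with $s$ close to $1$. It gives $Q=(1+o_P(1))M(2x)/M(x)^2=n^{\theta-b+o_P(1)}$, and $\theta-b>-a$. This proves (25).

By (13), $\hat V\ge\tau Q/4$ w.h.p., so $n\hat V/k^2\to\infty$.

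To bound the fluctuations of $\log S$, set

$$F(d)=\frac{f\big(\min(\max(d,\lambda/2),d_*)\big)}{f(d_*)},\qquad J_r=\sum_jF(d_j)^r,\qquad \nu_r=EJ_r\qquad(r=1,2).$$

Since $a>0$, we have $\Lambda-\lambda=o_P(\sqrt{\lambda/L})$. Step 4 then shows that $O_P(1)$ degrees exceed $d_*$, and that $\log(f(\Delta)/f(d_*))=O_P(1)$. Degrees below $\lambda/2$ contribute at most $n2^{-k}=o(1)$ to $J_r$. Hence

$$\sum_j\big(f(d_j)/f(d_*)\big)^r=J_r+O_P(1), \tag{26}$$

and both $J_r$ and the left side are bounded away from zero in probability. In particular, $\nu_1\ge\nu_2\ge c$.

We have $F\le1$ and $1\le F(d+1)/F(d)\le1+Ck/\lambda$. For $j\ne i$, resampling $\xi_i$ changes one edge probability at $j$ by $O(\rho)$. It therefore changes $E_\xi F(d_j)^r$ by a factor $1+O(k/n)$. The Efron–Stein inequality gives

$$\mathrm{Var}(E_\xi J_r)\le C\nu_2+C\frac{k^2}nE(E_\xi J_r)^2.$$

As $k^2/n\to0$, the variance on the right can be absorbed into the left. Adding (14),

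$$\mathrm{Var}\,J_r\le C(\nu_2+\nu_r^2k^2/n). \tag{27}$$

It follows that $\log(J_r/\nu_r)=O_P(1)$. When $\nu_r\to\infty$ this is Chebyshev's inequality. When $\nu_r$ is bounded, it follows from Markov's inequality and the lower bound on $J_r$. By (26) and (27), $Q$ has exact order $\nu_2/\nu_1^2$ in probability, and

$$\log S-\log(f(d_*)\nu_1)=O_P\big(\sqrt{\nu_2}/\nu_1+k/\sqrt n\big).$$

The scale on the right is deterministic, so the center may be replaced by the median. Dividing by $\sqrt{\hat V}\ge\sqrt{\tau Q}/2$ and using (25),

$$T_n=O_P\big(\tau^{-1/2}+\sqrt{\rho/Q}\big)=O_P(L^{-1/2}).\qquad∎$$

The proof also gives a check that uses only the observed degrees. The statistic $nQ/\Delta$ tends in probability to $0$ in case (i) and to $\infty$ in case (ii).

## 3 Limit of the Jackknife Estimate on k-star Counts in Dense Graphs

**Theorem 3.1.** *In the model of Theorem 1.1, assume (1) with $\gamma<2$, and let $\rho$ be fixed. For every $k\to\infty$ with $k=o(n)$,*

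$$\frac{\sqrt n}{\sigma k}\big(\log Z-\mathrm{med}(\log Z)\big)\Rightarrow\mathcal N\sim N(0,1). \tag{28}$$

*Suppose also that $t/\log n\to\theta\in[0,\infty]$, and put $\alpha=\min\{1,\sqrt{(2-\gamma)/\theta}\}$. Define $Q_\alpha$ by (22) for $0<\alpha<1$, and set $Q_1=0$ and $Q_0=1$. Then, jointly with (28),*

$$\frac{n\hat V}{\sigma^2k^2}\Rightarrow1+\frac\kappa{\rho\sigma^2}Q_\alpha, \tag{29}$$

*with $Q_\alpha$ independent of $\mathcal N$. Hence $\hat V$ is ratio-consistent for the asymptotic variance $\sigma^2k^2/n$ if and only if*

$$\limsup\frac{\kappa k^2}{n\rho\log n}\le2-\gamma.$$

For $0<\alpha<1$, the variable $Q_\alpha$ is the sum of the squared weights of a Poisson–Dirichlet $(\alpha,0)$ partition. Ruelle (1987) used these weights to describe the frozen random energy model. Beyond the threshold, the log count keeps its normal limit, while its jackknife variance is inflated by a factor that is random for finite $\theta$.

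**Proof 3.1.**

Here $a=0$ and $\theta_*=2b=2-\gamma$. By passing to subsequences, we may assume throughout that $t/L\to\theta$. Theorem 2.1(i) covers $\theta<2b$, so let $\theta\ge2b$. Then $k^2/n\ge cL$.

Given $\xi_j$ and $\xi_l$, the codegree $(A^2)_{jl}$ is binomial. Hoeffding's inequality and (1) give, uniformly in $j\ne l$,

$$(A^2)_{jl}=n\rho^2\big(1+\sigma^2+O(u_j^\eta+u_l^\eta)+o_P(1)\big).$$

Since $\sum_i(Aq)_i=1$, (11) yields

$$\begin{aligned}n\|Aq-\mathbf 1/n\|_2^2&=n\sum_jp_jq_j+n\sum_{j\ne l}q_jq_l(A^2)_{jl}-1\\&=\frac Q\rho+(1+\sigma^2)(1-Q)-1+o_P(1).\end{aligned}$$

The root term in (10) has norm $\|p-\mathbf 1/n\|_2\le1=o(k/\sqrt n)$. As $\kappa=1-\rho(1+\sigma^2)$, we conclude that

$$\frac{n\hat V}{k^2}=\sigma^2+\frac\kappa\rho Q+o_P(1). \tag{30}$$

For $2b<\theta<\infty$, (22) gives $Q\Rightarrow Q_\alpha$. Almost surely, $Q_\alpha\to1$ as $\alpha\downarrow0$. Also $Q_\alpha\to0$ as $\alpha\uparrow1$, because $\sum_m\Gamma_m^{-1}=\infty$. Monotonicity in $k$ therefore gives $Q\to1$ in probability when $\theta=\infty$, and $Q\to0$ when $\theta=2b$. This proves (29). The convergence (22) holds conditionally on $\xi$, and $U$ is a function of $\xi$. So $Q$ and $\sqrt nU/(\sigma k)$ are asymptotically independent.

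It remains to show that $\log S=\ell_n+U+o_P(k/\sqrt n)$ for some constants $\ell_n$. For $\theta>2b$ this is (23), since $\tau/L=o(k^2/n)$.

For $\theta=2b$ we have $x/z\to1$. By (18), it suffices to show that $\log W(x)$ is within $o_P(\sqrt L)$ of a deterministic sequence. Step 4 gives the lower bound $\log W(x)\ge xz-O_P(1)$. There are three cases.

1. If $x\le z-L^{1/8}$, take $s=z/x$ in (17). Eventually $2\log N(x)\ge z^2$, so $\delta_s^2\le e^{-(z-x)^2}\to0$. Thus $W(x)/M(x)\to1$ in probability.
2. If $z-L^{1/8}<x\le z$, then (16) and Markov's inequality give $\log W(x)\le xz+(z-x)^2/2+O_P(\log L)$. Thus $\log W(x)=xz+O_P(L^{1/4})$.
3. If $x>z$, then $W(x)\le W(z)^{x/z}$ and $\log W(z)\le z^2+O_P(\log L)$. Thus $\log W(x)=xz+O_P(\log L)$.

This proves (28) and the joint convergence. ∎

Under the assumptions of Theorem 3.1, the inflation can be removed. Compute $\hat V$ for stars of size $k_0=\lceil\log n\rceil$ and multiply it by $(k/k_0)^2$. By Theorem 2.1(i) and (28), the resulting normal interval for $\mathrm{med}(\log Z)$ has asymptotically exact coverage for every $k\to\infty$ with $k=o(n)$.
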